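\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\addtokomafont{title}{\rmfamily\itshape}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{theomain}{Theorem}
\renewcommand{\thetheomain}{\Alph{theomain}}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}

\newenvironment{important}{\begin{center}\begin{minipage}{.8\linewidth}\itshape}{\end{minipage}\end{center}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Cycles in iterative voting with two revision speeds: robustness at every polling frequency and examples in Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

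\begin{document}

\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} Kloeckner showed that in Approval Voting, voters who react to polls with Laslier's Leader Rule can cycle without electing an existing Condorcet winner, and that the cycle survives if a large enough fraction of them revise their ballots after each poll. We construct cycles that need no such condition.

We let each type of voter revise at its own speed and allow polls at arbitrary times. We first prove, for any voting rule and uniformly in the polling times, that a behavior which withstands small polling errors also withstands perturbations that are small relative to the revising fraction. With high probability, it also lasts exponentially long in a large finite electorate whose voters revise one at a time, at random.

Then, for any two distinct speeds, we give a four-candidate electorate and an initial state from which the favorite of a narrow absolute majority never wins a poll, whatever the polling times. With more candidates and two suitable speeds, this majority can be arbitrarily close to the whole electorate. Both examples withstand small polling errors.

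Last, when there are four candidates and the same fraction $\lambda$ of every type revises after each poll, we show that the largest Condorcet margin compatible with a bad cycle lies between $\sqrt\lambda/100$ and $\frac32\sqrt\lambda$.
\end{abstract}

\section{Introduction}

\paragraph*{Polls and revisions.}

A poll tells voters which candidates are in contention, some of them change their intended ballot, and the next poll records the change. An important parameter of this process is the share of the electorate that moves between two polls. It is the whole electorate in \emph{synchronous} iterative voting, and typically a single voter in \emph{asynchronous} iterative voting. A campaign lies somewhere in between. Moreover its polls come at irregular dates, and some groups of voters follow them more closely than others. We are interested in phenomena that do not depend on the dates of the polls at all.

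\paragraph*{Bad cycles and their robustness.}

In Approval Voting, each voter approves a set of candidates and the most approved candidate wins. Laslier \cite{Las09} derived from a large-electorate model a simple way to respond to a poll, the \emph{Leader Rule}: approve the leader if you prefer her to the runner-up, and approve any other candidate if you prefer her to the leader. When a Condorcet winner exists, she is elected at all equilibria of this rule.

Kloeckner \cite{Klo22} showed that such an equilibrium need not be reached. His Theorem~B gives a four-candidate electorate whose synchronous dynamics has a ``bad cycle'', along which the Condorcet winner never wins. His Theorem~A states, for any voting rule, that a synchronous cycle which does not depend on tie-breaking survives small perturbations of the dynamics. In particular the bad cycle survives if the fraction of voters who revise after each poll is close enough to $1$.

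\paragraph*{Do slower voters find the Condorcet winner?}

There is a reason to think that this last restriction matters. A voter applying the Leader Rule approves exactly one of the two front-runners, which pulls the sum of their scores toward $100\%$, while the score of the Condorcet winner is pulled above $50\%$. When everybody moves at once, a third candidate can jump over the front-runners. When few voters move at a time the jumps are small, and one may expect the Condorcet winner to emerge. Bad cycles would then be an artifact of synchronization. We shall see that they are not: the expectation can fail as soon as two groups of voters revise at different speeds, however close.

\paragraph*{Description of the main results.}

In Section \ref{s:model} we add to the continuous-space setting of \cite{Klo22} a revision speed for each voter type and an arbitrary schedule of polls. Theorem \ref{t:robust} (Section \ref{s:robust}) extends the persistence statement of \cite[Theorem A]{Klo22} to all schedules. It reduces robustness under perturbation, and under the random asynchronous revisions of a large finite electorate, to robustness under small polling errors. Its proof is short; the main work is to find cycles that withstand such errors for all schedules at once.

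This is done in Section \ref{s:examples}, for the unmodified Leader Rule and preferences without ties. For any two distinct speeds, Theorem \ref{t:four} gives \emph{one} four-candidate electorate and one initial state from which, for \emph{every} schedule, three candidates take turns in the lead while the fourth never wins a poll. The excluded candidate is a Condorcet winner, and even the first choice of an absolute majority. That majority is narrow, but Theorem \ref{t:large} shows that it can be $99\%$, or any share below $1$, if we allow many candidates and choose the two speeds.
\begin{important}
With two revision speeds, there are electorates and initial ballots for which no timing of the polls lets the favorite of an overwhelming majority win.
\end{important}
Since the schedule is arbitrary, a cycle here means an endless rotation of the front-runners, with variable durations, rather than a periodic orbit.

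Section \ref{s:equal} treats four candidates when the same fraction $\lambda$ of every type revises after each poll. Theorem \ref{t:equal} shows that periodic bad cycles exist for every $\lambda\in(0,1]$, in electorates that now depend on $\lambda$, and that the largest margin the excluded Condorcet winner can have is of order $\sqrt\lambda$. In particular the bad cycle of \cite[Theorem B]{Klo22} disappears for small $\lambda$, and Theorem \ref{t:four} would be false with a single speed.

\paragraph*{Brief overview of the literature.}

We refer to \cite{Mei17} for a survey of iterative voting. The closest work is \cite{Klo22}, from which we take the framework and the pattern of three leaders rotating in front of a Condorcet winner. With three candidates, Durand, Mac\'e and N\'u\~nez \cite{DMN24} simulate an adaptive process and find that Approval Voting nearly always elects the Condorcet winner. For Plurality, Meir \cite{Mei15} proves convergence in a local-dominance model where arbitrary groups of voters move together, while Weigel, Berriaud and Wattenhofer \cite{WBW26} obtain both convergence results and long cycles for synchronous trembling-hand best responses.

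A close relative of the equal-speed dynamics is the discretized best-response dynamics of Rock-Paper-Scissors. Bednarik and Hofbauer \cite{BH17} found that it has more and more periodic orbits as the step $\lambda$ decreases. Gaiv\~ao and Peixe \cite{GP19} determined all of them; in the zero-sum case their number is of order $\lambda^{-1/2}$. The cycles of Section \ref{s:equal} are analogues of these orbits. Unequal adaptation rates have been studied in evolutionary games by Masuda \cite{Mas08}, in whose model they suppress oscillations. Finally, the probabilistic part of Theorem \ref{t:robust} uses the classical martingale approach to deterministic approximation, for which see Bena\"im and Weibull \cite{BW03}.

\section{Polling dynamics with speeds and schedules}\label{s:model}

\subsection{Common notations}

We fix finite sets of candidates $A$, of ballots $\mathcal B$ and of voter types $N$. Type $i$ has a weight $w_i>0$, and the weights add up to $1$. A \emph{state} $p$ gives the proportion $p^i_B$ of voters of type $i$ who intend to cast the ballot $B$. We compare states with the norm $\lVert p\rVert=\max_i\sum_B\lvert p^i_B\rvert$.

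A ballot $B$ cast by type $i$ is counted as a vector $\tau_i(B)\in[0,1]^D$, and the \emph{tally} of a state is
\[r(p)=\sum_{i\in N}w_i\sum_{B\in\mathcal B}p^i_B\,\tau_i(B),\qquad\text{so that}\qquad \lVert r(p)-r(p')\rVert_\infty\le\lVert p-p'\rVert.\]
A map $g:\mathbb R^D\to\mathcal O$ turns a tally into an \emph{outcome}, which includes the name of the winner. This covers all voting rules, since the tally determines the state when the $\tau_i(B)$ are distinct basis vectors. Each type has a \emph{heuristic} $\sigma_i:\mathcal O\to\mathcal B$, and $\pi(o)$ denotes the state in which all voters of each type $i$ cast $\sigma_i(o)$.

\paragraph*{Approval Voting and the Leader Rule.}

In Sections \ref{s:examples} and \ref{s:equal}, each type has a linear order on $A$, ballots are subsets of $A$ and $\tau_i(B)$ is the indicator vector of $B$. The \emph{score} $r_\alpha$ is thus the share of voters approving $\alpha$. The map $g$ ranks the candidates by decreasing coordinate, breaking ties in a fixed order, and returns the pair $(\omega,\rho)$ made of the winner and the runner-up. All voters apply the Leader Rule: they approve $\omega$ if and only if they prefer her to $\rho$, and they approve $\alpha\ne\omega$ if and only if they prefer her to $\omega$.

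\subsection{Speeds, schedules and runs}

Each type has a \emph{speed} $\kappa_i>0$, the rate at which its voters revise their ballots in view of the latest poll. If the outcome $o$ is announced in state $p$, then the state $\Psi_h(p,o)$ reached after a time $h\in(0,\infty]$ is given by
\[\Psi_h(p,o)^i=e^{-\kappa_ih}\,p^i+(1-e^{-\kappa_ih})\,\pi(o)^i.\]
The \emph{Polling Dynamics with gap $h$} is $\Phi_h(p)=\Psi_h\big(p,g(r(p))\big)$. It is a continuous-space Polling Dynamics in the sense of \cite{Klo22}, and $\Phi_\infty$ is the synchronous one. A \emph{schedule} is a sequence of gaps $h_0,h_1,\ldots\in(0,\infty]$ with infinite sum.

\begin{defi}
Let $\eps\ge0$. Given a schedule, an \emph{$\eps$-run from $p^0$} is a sequence of states $p^n$ and outcomes $o_n$ such that for all $n\ge0$,
\[o_n=g(\tilde r^{\,n})\text{ for some $\tilde r^{\,n}$ with }\lVert\tilde r^{\,n}-r(p^n)\rVert_\infty\le\eps,\qquad p^{n+1}=\Psi_{h_n}(p^n,o_n).\]
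\end{defi}

In words, each poll may be wrong by up to $\eps$, in an arbitrary way. In Approval Voting, a poll that ranks $\alpha$ ahead of $\alpha'$ only guarantees $r_\alpha\ge r_{\alpha'}-2\eps$. We shall also follow the state between two polls, along the curve $t\mapsto\Psi_t(p^n,o_n)$.

\section{Robustness at every polling frequency}\label{s:robust}

We consider two ways of departing from the above dynamics. The first one adds an arbitrary error at each step, proportional to the fraction of voters who revise.

The second one is a \emph{finite electorate} of $V$ voters, $V_i$ of which have type $i$. Its tally is the average of the vectors $\tau_i(B)$ over the voters. They have independent Poisson clocks, of rate $\kappa_i$ for type $i$. When her clock rings, a voter of type $i$ adopts the ballot $\sigma_i(o)$, where $o$ is the last outcome announced before that time. Polls announce the outcome of the current tally at finite stopping times $0=t_0<t_1<\cdots$ tending to infinity. For example there may be a poll after every single revision, which is asynchronous iterative voting.

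\begin{theomain}\label{t:robust}
Fix a voting rule, weights, heuristics, speeds, a state $p^0$ and $\eps>0$. Set $\kappa_*=\min_i\kappa_i$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For any schedule, if a sequence of states $(\tilde p^{\,n})$ satisfies
\[\lVert\tilde p^{\,0}-p^0\rVert\le\eps\quad\text{and}\quad\lVert\tilde p^{\,n+1}-\Phi_{h_n}(\tilde p^{\,n})\rVert\le\eps\,(1-e^{-\kappa_*h_n})\quad\forall n,\]
then its outcomes $g(r(\tilde p^{\,n}))$ are those of an $\eps$-run from $p^0$.
\item There are $c,C>0$, depending only on $\eps$, $D$ and the speeds, with the following property. Consider a finite electorate with initial state $\tilde p^{\,0}$ such that
\[\sum_i\lvert V_i/V-w_i\rvert+\lVert\tilde p^{\,0}-p^0\rVert\le\eps/2.\]
For any choice of the polling times, with probability at least $1-Ce^{-cV}$ the outcomes announced up to time $e^{cV}$ are the first outcomes of an $\eps$-run from $p^0$.
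\end{enumerate}
\end{theomain}

\begin{proof}
In both cases, let $o_n$ be the announced outcomes and $h_n$ the gaps, and define $p^{n+1}=\Psi_{h_n}(p^n,o_n)$. We have to show that the tally actually polled at step $n$ is within $\eps$ of $r(p^n)$.

For (i), the map $\Psi_h(\cdot,o)$ is $e^{-\kappa_*h}$-Lipschitz, so that
\[\lVert\tilde p^{\,n+1}-p^{n+1}\rVert\le e^{-\kappa_*h_n}\lVert\tilde p^{\,n}-p^n\rVert+\eps(1-e^{-\kappa_*h_n}).\]
By induction $\lVert\tilde p^{\,n}-p^n\rVert\le\eps$ for all $n$.

For (ii), fix one coordinate of the tally. For a voter $\ell$ of type $i$, let $Y_\ell(t)$ be this coordinate for her ballot at time $t$, and let $U_\ell(t)$ be this coordinate for the ballot she would adopt if her clock $\Pi_\ell$ rang at time $t$. The process $U_\ell$ is predictable. Let $Z_\ell$ solve $\dot Z_\ell=\kappa_i(U_\ell-Z_\ell)$ with $Z_\ell(0)=Y_\ell(0)$. Then
\[Y_\ell(t)-Z_\ell(t)=\int_0^te^{-\kappa_i(t-s)}\big(U_\ell(s)-Y_\ell(s^-)\big)\big(\mathrm d\Pi_\ell(s)-\kappa_i\dd s\big).\]
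Set $X=\sum_\ell(Y_\ell-Z_\ell)$ and fix $t$. The integrand is predictable and bounded by $e^{-\kappa_i(t-s)}$ in absolute value, and $e^x-1-x\le x^2$ on $[-1,1]$. The exponential supermartingale of compensated Poisson integrals therefore gives $\mathbb E\,e^{\theta X(t)}\le e^{V\theta^2/2}$ for $\lvert\theta\rvert\le1$. With $\eta=\min(\eps,1)/6$, we get
\[\mathbb P\big(\lvert X(t)\rvert>\eta V\big)\le2e^{-V\eta^2/2}.\]
Cut time into intervals of length $\eta/(2\max_i\kappa_i)$. The number of rings in one of them is a Poisson variable of mean at most $\eta V/2$, and it exceeds $\eta V$ with probability at most $e^{-\eta V/6}$. When it does not, $X$ varies by at most $2\eta V$ in that interval. Take $c=\eta^2/12$. A union bound over the intervals and the coordinates shows that, with probability at least $1-Ce^{-cV}$, we have $\lvert X\rvert/V\le3\eta\le\eps/2$ in all coordinates up to time $e^{cV}$.

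Finally, $\frac1V\sum_\ell Z_\ell(t_n)$ is computed exactly as the chosen coordinate of $r(p^n)$, with $\tilde p^{\,0}$ and $V_i/V$ in place of $p^0$ and $w_i$. These two numbers thus differ by at most $\eps/2$.
\end{proof}

\begin{rema}
Let $p^0$ belong to a cycle of $\Phi_\infty$ that is tie-free, meaning that the winner and the ballots chosen by the heuristics are constant near each of its tallies. When $\eps$ is small and all gaps are infinite, every $\eps$-run from $p^0$ follows this cycle. Item (i) then gives back the persistence of the sequence of winners in \cite[Theorem A]{Klo22}. For short gaps, being tie-free is no longer sufficient, as Theorem \ref{t:equal} will show.
\end{rema}

\section{Bad cycles in Approval Voting}\label{s:examples}

\subsection{First example: four candidates and any two speeds}

Only the ratio of the speeds matters, so we take them to be $1$ and $\kappa>1$.

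\begin{theomain}\label{t:four}
Let $\kappa>1$. For every small enough $\delta>0$, there exist an electorate with four candidates $a,0,1,2$, preferences without ties and speeds $1$ and $\kappa$, and a state $p^0$, such that under the Leader Rule:
\begin{itemize}
\item $a$ is ranked first by a share $\frac12+\delta$ of the voters;
\item for every schedule and every $\eps$-run from $p^0$ with $0\le\eps\le\delta^2/6$, the candidate $a$ wins no poll, and each of the others wins infinitely many;
\item if moreover $\eps=0$, the winners are $1,2,0,1,2,0,\dots$ in this order, each repeated finitely many times.
\end{itemize}
\end{theomain}

The idea is as follows. The candidates $0,1,2$ form a majority cycle, and $a$ is only dangerous when she is announced as runner-up. Her supporters then withdraw their approval of the leader, while her opponents grant theirs. The supporters are more numerous, but some opponents are faster. This keeps the leader ahead of $a$ until the next candidate of the cycle has caught up.

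\paragraph*{The electorate.}

Set
\[v=\min\Big(\frac14,\frac1{50(\kappa-1)}\Big),\qquad\beta=\frac{(\kappa-1)v}2\le\frac1{100},\qquad\zeta=4^{-\kappa}\beta.\]
Let $0<\delta\le\zeta/5$ and put $q=\frac12+\delta$, $\mu=q/6$ and $\gamma=\delta^2$. Note that $\delta<1/2000$ and $0.083<\mu<0.084$. We consider the following profile, where the second row gives the weights.
\[\begin{array}{ccccc|cc}
\multicolumn{5}{c|}{\text{speed }1}&\multicolumn{2}{c}{\text{speed }\kappa}\\[2pt]
\frac q3&\frac q3&\frac q3&\frac{1-q-v}2&\frac{1-q-v}2&\frac v2&\frac v2\\[2pt]
\hline
a&a&a&0&2&0&2\\
0&1&2&1&1&1&1\\
2&0&1&2&0&2&0\\
1&2&0&a&a&a&a
\end{array}\]
We view $0,1,2$ as elements of $\mathbb Z/3\mathbb Z$. Then $j+1$ is preferred to $j$ by a share $\frac12+\mu$ of all voters, and by exactly half of the fast ones. We take $p^0=\pi((0,a))$, and we fix a schedule and an $\eps$-run from $p^0$ with $6\eps\le\gamma$.

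As long as $a$ has not won a poll, her score is $q$. Let $x_j=r_j-q$ be the lead of $j$ over $a$, and write $(1+z_j)/2$ for the proportion of fast voters who approve $j$. Under an outcome $(j,\rho)$ with $j\ne a$, we say that $j+1$ is \emph{rising} and that $j-1$ is \emph{falling}. The winner $j$ is \emph{rising} if $\rho=j-1$, \emph{falling} if $\rho=j+1$, and \emph{boosted} if $\rho=a$. Between polls, a score relaxes toward its target at rate $1$, and the part due to the fast voters relaxes at the additional rate $\kappa-1$. This gives
\begin{align*}
j\text{ rising:}&&\dot x_j&=\mu-\delta-x_j-\beta z_j,&\dot z_j&=-\kappa z_j,\\
j\text{ falling:}&&\dot x_j&=-\mu-\delta-x_j-\beta z_j,&\dot z_j&=-\kappa z_j,\\
j\text{ boosted:}&&\dot x_j&=-2\delta-x_j+\beta(1-z_j),&\dot z_j&=\kappa(1-z_j).
\end{align*}
Initially $(x_0,x_1,x_2)=(-2\delta,\mu-\delta,-\mu-\delta)$ and $(z_0,z_1,z_2)=(1,0,0)$, so each $z_j$ stays in $[0,1]$. The conditions we shall propagate are closed, hence they also pass through infinite gaps.

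We first show that the boost of $j$ cannot be exhausted before $j+1$ is ahead of $a$.

\begin{lemm}\label{l:boost}
As long as $a$ has not won a poll, for all $j$ we have $x_j\ge-\mu-\delta-\beta$, and
\[x_{j+1}\le\gamma\implies\beta(1-z_j)\ge\zeta.\]
\end{lemm}

\begin{proof}
Let $d=\max(0,\mu-\delta-\beta-x_{j+1})/(2\mu)$. We claim that $d^\kappa\le1-z_j$. This holds initially. Assume it holds at a poll, and count time from that poll.

If the outcome is $(j,a)$, then $j+1$ is rising, so $d(t)\le e^{-t}d(0)$, while $1-z_j(t)=e^{-\kappa t}(1-z_j(0))$. The claim is thus preserved. For any other outcome we use $\dot x_{j+1}\ge-\mu-\delta-\beta-x_{j+1}$, which gives $d(t)\le1-e^{-t}+e^{-t}d(0)$. By convexity,
\[d(t)^\kappa\le1-e^{-t}+e^{-t}d(0)^\kappa\le1-e^{-t}z_j(0)\le1-e^{-\kappa t}z_j(0)=1-z_j(t).\]
This proves the claim. It implies $d\le1$, which is the first assertion. If $x_{j+1}\le\gamma$ then $d\ge\frac14$, because $\delta+\beta+\gamma\le\mu/2$, and the second assertion follows.
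\end{proof}

\begin{proof}[Proof of Theorem \ref{t:four}]
We keep track of a \emph{current} candidate $j$. Initially $j=1$, and each time $j+1$ wins a poll she becomes the current candidate. Write $x=x_j$, $x_+=x_{j+1}$ and $x_-=x_{j-1}$. We prove that the following conditions, which are true in $p^0$, hold forever:
\begin{enumerate}[label=(I\arabic*)]
\item $(1+\delta)x_++x_-\le-\delta$;
\item $x_-\le\max(x,0)+2\eps$;
\item at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $x\ge\gamma/2$ and $x-\zeta x_+\ge4\gamma$,
\item $x_+\ge-2\eps$ and $x+2x_+\ge3\gamma$,
\item $x_+\ge\gamma$.
\end{enumerate}
\end{enumerate}
When $x_+\ge-2\eps$, condition (a) gives $x+2x_+\ge4\gamma-6\eps\ge3\gamma$. Hence (I1) and (I3) imply
\begin{equation}\label{e:star}
x_+\ge-2\eps\implies\text{(b) or (c) holds},\quad\max(x,x_+)\ge\gamma,\quad\text{and}\quad x_-<-2\eps.
\end{equation}

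\emph{At a poll.} By (I3) we have $\max(x,x_+)\ge\gamma/2>2\eps$, so $a$ does not win.

If $j-1$ wins, then $x_-\ge-2\eps$, so $x_+<-2\eps$ by \eqref{e:star}. Then (a) holds, $j$ is ranked ahead of both $a$ and $j+1$, and the outcome is $(j-1,j)$.

If $j+1$ wins, then $x_+\ge\max(x,0)-2\eps$, so $x_+\ge\gamma-2\eps\ge\gamma/2$ by \eqref{e:star}, and $x_-\le-\delta$ by (I1). The current candidate changes, and $(x,x_+,x_-)$ is replaced by $(x_+,x_-,x)$. The new triple satisfies (I1), (I2) and (a), since in terms of the old one
\[(1+\delta)x_-+x\le\delta x_-+(x_-+x_+)+2\eps\le-\delta^2-\delta+2\eps\le-\delta,\]
\[x\le x_++2\eps,\qquad x_+-\zeta x_-\ge\zeta\delta\ge5\gamma.\]

Thus after the poll, and once $j$ is updated, the three conditions hold and the outcome is one of
\[(j-1,j),\qquad(j,j-1),\qquad(j,a),\qquad(j,j+1).\]
Under each of them $j-1$ is falling, and $j+1$ is either rising or falling.

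\emph{Between polls, condition} (I1). The function $\ell=(1+\delta)x_++x_-$ satisfies
\[\dot\ell\le(1+\delta)(\mu-\delta)-\mu-\delta-\ell\le-\delta-\ell,\]
so $\ell\le-\delta$ is preserved.

\emph{Between polls, condition} (I2). If the outcome is $(j,a)$, then $x_-\le2\eps$ at the poll. The same is true for $(j,j+1)$, by \eqref{e:star}. Since $j-1$ is falling, $x_-<2\eps$ afterward. For the other two outcomes, (a) or \eqref{e:star} shows that either $x>0$ or $x_-<-2\eps$ at the poll. In the latter case we conclude in the same way. In the former, $x-x_-\ge-2\eps$ by (I2). As $j$ is rising, the derivative of $x-x_-$ is at least $2\mu-\beta-(x-x_-)$, so $x-x_->-2\eps$ afterward. In all cases (I2) holds, strictly, up to and including the next poll.

\emph{Between polls, condition} (I3). Assume first that $x_+\ge-2\eps$ at the poll. By \eqref{e:star} the winner is $j$, so $j+1$ is rising, and (b) or (c) holds. Each of (b) and (c) is preserved, because
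\[\dot x_+\ge\mu-\delta-\beta-x_+,\qquad\dot x+2\dot x_+\ge\mu-3\delta-3\beta-(x+2x_+)\]
and $\mu-3\delta-3\beta>3\gamma$.

Assume now that $x_+<-2\eps$ at the poll. Then (a) holds and the outcome is not $(j,j+1)$, so $j$ is rising or boosted. If $x_+$ reaches $\gamma$, then $j+1$ is rising and (c) holds from that time until the next poll. Before that time, equality in either inequality of (a) forces $x\le5\gamma$. Lemma \ref{l:boost} then gives
\[\dot x\ge\min(\mu-\delta-\beta,\ \zeta-2\delta)-5\gamma\ge\frac\zeta2,\qquad\dot x_+\le\mu-\delta-x_+\le2\mu+\beta<\frac15.\]
Both $x$ and $x-\zeta x_+$ have positive derivative at such a point, so (a) is preserved.

This completes the induction, and shows that $a$ never wins a poll.

\emph{Rotation.} Suppose that some $j$ stays current forever. Then $j-1$ is always falling, so eventually $x_-<-2\eps$ and all polls are won by $j$. From then on $j+1$ is rising, so eventually $x_+>2\eps$ and all outcomes are $(j,j+1)$. From then on $j$ is falling, so eventually $x<-2\eps$ and she cannot win, a contradiction. Hence each of $0,1,2$ wins infinitely many polls.

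Finally, when $\eps=0$, the strict form of (I2) says that at every poll $j-1$ is strictly behind $j$ or $a$. The winner is then always $j$ or $j+1$, which proves the last item.
\end{proof}

\begin{rema}
With three candidates and a Condorcet winner, the synchronous dynamics converges under a generic no-tie assumption \cite[Section 4.1]{Klo22}. Since the synchronous dynamics is one of our schedules, under that assumption the number of candidates in Theorem \ref{t:four} is optimal.
\end{rema}

\subsection{Second example: excluding an almost unanimous favorite}

The majority enjoyed by $a$ in the first example is tiny. Our second example removes this limitation, at the cost of many candidates.

\begin{theomain}\label{t:large}
For every $q\in(\frac12,1)$, there exist an integer $k$, an electorate with set of candidates $\{a\}\cup\mathbb Z/k\mathbb Z$, preferences without ties and two speeds, a state $p^0$ and $\eps>0$, such that under the Leader Rule:
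\begin{itemize}
\item $a$ is ranked first by a share $q$ of the voters;
\item for every schedule and every $\eps$-run from $p^0$, the candidate $a$ is never announced as winner or runner-up;
\item in every such run the two front-runners always form a pair $\{i,i+1\}$, and each of these $k$ pairs occurs infinitely often.
\end{itemize}
\end{theomain}

Here the slow voters almost unanimously prefer each candidate of a long cycle to the few preceding ones. A small group of fast voters has the opposite preferences, and delays each change of front-runners. The next candidates in the cycle thus have time to gather nearly all the slow voters.

\begin{proof}
Let $v=\min(\frac15,\frac{1-q}2)$ and let $k$ be a large even integer. All constants below, including those in $O(\cdot)$, depend only on $v$. For each $\ell\in\mathbb Z/k\mathbb Z$, a group of weight $(1-v)/k$ and speed $1$ has the order $\ell\succ\ell-1\succ\dots\succ\ell+1$, and a group of weight $v/k$ and speed $1/v$ has the reverse order. In each group a share $q$ ranks $a$ first and the others rank her last. For $1\le d<k$, candidate $\ell$ is preferred to $\ell-d$ by a share $1-d/k$ of the slow voters and a share $d/k$ of the fast ones.

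We take $p^0=\pi((-1,0))$, and we regard $(-1,0)$ as the outcome in force at all negative times. We shall treat the $\eps$-runs with $\eps=k^{-3}$ whose gaps are all finite. This is enough, up to halving $\eps$. Indeed, replacing all infinite gaps by a large number $H$ while keeping the same outcomes changes every state by at most $2e^{-H}$.

\emph{The scores.} As long as $a$ has not been a front-runner, her score is $q\le1-2v$. Let $u_\ell(t)$ be the share of slow voters whose heuristic approves $\ell$ under the outcome in force at time $t$. For the fast voters this share is $1-u_\ell(t)$, so
\begin{equation}\label{e:kernel}
r_\ell(t)=v+\int_0^\infty K(s)\,u_\ell(t-s)\dd s,\qquad K(s)=(1-v)e^{-s}-e^{-s/v}.
\end{equation}
We have $\int_0^\infty\lvert K\rvert\le1$ and $K(0)<0$, and $K$ changes sign once. The function
\[F(s)=\int_0^sK=(1-v)(1-e^{-s})-v(1-e^{-s/v})\]
tends to $1-2v\ge\frac35$. It therefore has a unique positive zero $s_0$, with $F\le0$ on $[0,s_0]$ and $K>0$ on $[s_0,\infty)$. From $F(s_0)=0$ we get $(1-v)e^{-s_0}\ge1-2v$, whence
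\begin{equation}\label{e:s0}
(1-v)e^{-2s_0}-v\ge\frac{(1-2v)^2}{1-v}-v\ge\frac14.
\end{equation}

\emph{The induction.} We name candidates by integers, read modulo $k$. To each poll we shall assign an \emph{index} $i\in\mathbb Z$ such that its front-runners are $i$ and $i+1$, in either order. The index in force at negative times is $-1$.

Consider a poll at time $t$. Let $j$ be the largest index announced before it, and for $\ell\le j$ let $S_\ell$ be the first time the index reached $\ell$, with $S_\ell=-\infty$ for $\ell<0$. Let $\chi_\ell$ be the indicator function of the times before $t$ at which the index in force is at least $\ell$. The \emph{age} $\theta_\ell\in[0,\infty]$ is the largest $\theta$ such that $\chi_\ell=1$ on $(t-\theta,t)$; in particular $\theta_\ell=0$ for $\ell>j$. We prove by induction on the polls that:
\begin{enumerate}[label=(P\arabic*)]
\item the poll has index $j-1$, $j$ or $j+1$;
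\item its index is $j+1$ if $\theta_j\ge2s_0$, and is not $j+1$ if $\theta_j\le s_0$;
\item its index is not $j-1$ if $t>S_j+k^{-2}$.
\end{enumerate}
Assume this for all earlier polls. For $\ell<j$, (P1) and (P2) show that $\chi_\ell=1$ from the time $S_{\ell+1}-s_0$ on. Therefore $\theta_\ell\ge\theta_{\ell+1}+s_0$, and the index in force at time $t-s$ lies between $j-1-s/s_0$ and $j$. By (P3), each $\chi_\ell$ differs from the indicator function of $(t-\theta_\ell,t)$ on a set of measure at most $k^{-2}$.

\emph{Candidates behind the front.} When the index in force is $i$, we have
\[\lvert u_\ell-(1-\chi_\ell)\rvert\le(\lvert\ell-i\rvert+1)/k\]
(this is trivial if the right-hand side is at least $1$). Inserting this in \eqref{e:kernel} gives
\begin{equation}\label{e:approx}
\big\lvert r_\ell(t)-\big(1-v-F(\theta_\ell)\big)\big\rvert\le\frac{\lvert\ell-j\rvert+O(1)}k.
\end{equation}
In particular $r_{j+1}$ and $r_{j+2}$ are $1-v+O(1/k)$. Say that a candidate is \emph{clearly behind} another if her score is lower by more than $2\eps$, and that she is \emph{out} if she is clearly behind both $j+1$ and $j+2$. A candidate who is out is not a front-runner of the poll. For large $k$, the candidate $a$ is out.

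Let $0\le d<k/2$ and assume $\theta_{j-d}\ge2s_0$, which is automatic if $d\ge2$. Then $\theta_{j-d}\ge\max(2,d)s_0$. On $[2s_0,\infty)$ the function $F$ is positive and increases to a limit larger than $\frac12$. Hence $F(\theta_{j-d})-d/k$ is bounded below by a positive constant when $k$ is large, and $j-d$ is out by \eqref{e:approx}.

\emph{Candidates ahead of the front.} Let $j\le\ell\le j+k/2$. Whenever the index $i$ in force satisfies $j-k/2+3\le i\le j$, the Leader Rule gives
\begin{align*}
u_\ell-u_{\ell+2}&=-(1-\tfrac1k)\chi_\ell+b/k,&&\text{with }b\in\{1,2\},\\
u_\ell-u_{\ell+1}&=-(1-\tfrac2k)\chi_\ell+b'/k,&&\text{with $b'\in\{0,1\}$, and $b'=1$ if }\chi_{\ell-1}=0.
\end{align*}
Indeed, if $i\le\ell-2$ these two differences are $\frac2k$ and $\frac1k$. If $i=\ell-1$, then $u_\ell=1-\frac1k$, and $(u_{\ell+1},u_{\ell+2})$ is $(1-\frac1k,1-\frac2k)$ or $(1-\frac2k,1-\frac3k)$. If $i=\ell$, then $u_\ell=\frac1k$, $u_{\ell+1}=1-\frac1k$, and $u_{\ell+2}$ is $1-\frac1k$ or $1-\frac2k$.

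The times with a smaller index are at least $(k/2-3)s_0$ in the past, so their contribution to \eqref{e:kernel} is exponentially small in $k$. We bound the contributions of $b$ and $b'$ by treating the two terms of $K$ separately. Using $F\le0$ on $[0,s_0]$ and \eqref{e:s0}, we obtain
\begin{align}
r_\ell-r_{\ell+2}&\ge\frac{1-3v}k-O(k^{-2})>2\eps&&\text{if }\theta_\ell\le s_0,\label{e:two}\\
r_\ell-r_{\ell+1}&\ge\frac{(1-v)e^{-\theta_{\ell-1}}-v}k-O(k^{-2})>2\eps&&\text{if }\theta_\ell\le s_0,\ \theta_{\ell-1}\le2s_0.\label{e:one}
\end{align}
By \eqref{e:two} for $\ell=j+1$ and \eqref{e:one} for $\ell\ge j+2$, the candidates $j+3,\dots,j+k/2$ are out.

\emph{The four remaining candidates.} The front-runners are thus among $j-1$, $j$, $j+1$ and $j+2$. We distinguish three cases.
\begin{itemize}
\item If $\theta_j\ge2s_0$, then $j-1$ and $j$ are out, and the index is $j+1$.
\item If $s_0<\theta_j<2s_0$, then $j-1$ is out and $j+2$ is clearly behind $j+1$ by \eqref{e:one}. The index is $j$ or $j+1$.
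\item If $\theta_j\le s_0$, then $j+2$ is clearly behind both $j$ and $j+1$, by \eqref{e:two} and \eqref{e:one}. If $\theta_{j-1}\ge2s_0$, then $j-1$ is out and the index is $j$. Otherwise $j+1$ is clearly behind $j$ by \eqref{e:one}, and the index is $j-1$ or $j$.
\end{itemize}
This proves (P1) and (P2).

For (P3), assume that the index is $j-1$. We have just seen that $\theta_{j-1}<2s_0$. Hence at each time $t'\in(S_j,t)$, the age $\theta'$ that $j-1$ had at that time lies in $[s_0,2s_0]$. Away from the polls, \eqref{e:kernel} gives
\[\dot r_\ell(t')=K(0)u_\ell(t')+\int_0^\infty K'(s)\,u_\ell(t'-s)\dd s.\]
The approximation that led to \eqref{e:approx} now yields $\dot r_{j+1}=O(1/k)$ and $\dot r_{j-1}=-K(\theta')+O(1/k)$. On $[S_j,t]$, the difference $r_{j+1}-r_{j-1}$ therefore increases at a rate bounded below by a constant $c>0$. It is at least $-2\eps$ at time $S_j$, where the index is $j$, and at most $2\eps$ at time $t$. So $t-S_j\le4\eps/c\le k^{-2}$ for large $k$, which completes the induction.

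Last, if the largest announced index stayed equal to $j$ forever, then by (P3) all late polls would have index $j$. The age $\theta_j$ would tend to infinity, contradicting (P2). Every nonnegative integer is thus the index of some poll.
\end{proof}

Combining the two examples with Theorem \ref{t:robust}, we obtain the following.

\begin{coro}
Consider an electorate and a state $p^0$ given by Theorem \ref{t:four} or Theorem \ref{t:large}. There are $\eps,c,C>0$, independent of the polling times, such that:
\begin{itemize}
\item $a$ wins no poll along any perturbed sequence of states as in Theorem \ref{t:robust}\,\textup{(i)};
\item in any finite electorate of $V$ voters as in Theorem \ref{t:robust}\,\textup{(ii)}, the probability that $a$ wins a poll before time $e^{cV}$ is at most $Ce^{-cV}$. This includes the case of a poll after each individual revision.
\end{itemize}
\end{coro}

\section{Equal speeds}\label{s:equal}

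We now assume that polls are exact and that the same fraction $\lambda\in(0,1]$ of every type revises after each of them. This corresponds to equal speeds and equal gaps. The \emph{margin} of a Condorcet winner is the largest $\delta$ such that she is preferred to each other candidate by a share at least $\frac12+\delta$ of the voters.

\begin{theomain}\label{t:equal}
Let $\lambda\in(0,1]$. Consider electorates with four candidates and preferences without ties, applying the Leader Rule with common revising fraction $\lambda$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is such an electorate with a Condorcet winner of margin at least $\sqrt\lambda/100$, and a periodic orbit along which she is always second, tied with no one.
\item If a Condorcet winner has margin larger than $\frac32\sqrt\lambda$, then from every initial state she wins all polls but finitely many.
\end{enumerate}
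\end{theomain}

Let $\frac12+M(\alpha,\alpha')$ be the share of voters preferring $\alpha$ to $\alpha'$, and set $y_\alpha=r_\alpha-\frac12$. A prime on $y$, or on a quantity computed from it, denotes its value at the next poll. After the outcome $(\omega,\rho)$ we have
\[y'=(1-\lambda)y+\lambda u,\qquad u_\alpha=M(\alpha,\omega)\ \text{ for }\alpha\ne\omega,\qquad u_\omega=-u_\rho.\]
All coordinates of $y$ and $u$ lie in $[-\frac12,\frac12]$. We call the Condorcet winner $a$ and her margin $\delta$.

\begin{proof}[Proof of \textup{(i)}]
A share $\frac12+\delta$ of the voters ranks $a$ first and the others rank her last. Both groups are split evenly among the orders $021$, $102$ and $210$ on $\mathbb Z/3\mathbb Z$. With $\mu=\frac16$, the outcome $(j,a)$ gives $u_a=\delta$, $u_j=-\delta$ and $u_{j\pm1}=\pm\mu$.

Announce $(0,a)$, $(1,a)$ and $(2,a)$ in turn, $n$ times each, and repeat. Over one period this acts on states as a contraction, so it has a periodic sequence of states, along which $y_a=\delta$. It suffices to choose $n$ and $\delta$ so that $y_j>\delta$ at the $n$ polls announcing $(j,a)$, and $y_j<\delta$ at the $2n$ others.

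The number $y_j$ moves toward $-\delta$, then $-\mu$, then $\mu$, for $n$ steps each. Let $X,Y,Z$ be its values at the start of these three phases, and let $T=(1-\lambda)^n$. Then $Y=TX-(1-T)\delta$, $Z=TY-(1-T)\mu$ and $X=TZ+(1-T)\mu$, whence
\[X=\frac{(1-T)\mu-T^2\delta}{1+T+T^2},\qquad Y=\frac{T(1-T)\mu-\delta}{1+T+T^2}.\]

If $\lambda\ge\frac14$, take $n=1$ and $\delta=\lambda\mu/(2+T+T^2)\ge\lambda/24\ge\sqrt\lambda/48$. As $T<1$,
\[X=\frac{2+T}{1+T+T^2}\,\delta>\delta,\qquad Y=\frac{2T+T^2+T^3-1}{1+T+T^2}\,\delta<\delta,\qquad Z\le\max(Y,-\mu)<\delta.\]

If $\lambda<\frac14$, take the largest $n$ such that $1-T\le\sqrt\lambda$. Then $n\ge1$, $T>\frac12$ and $1-T>\sqrt\lambda-\lambda>\sqrt\lambda/2$. Consider first
\[\delta=\frac{T(1-T)\mu}{2+T+T^2}\ge\frac{\sqrt\lambda}{96},\qquad\text{for which}\quad Y=\delta\quad\text{and}\quad X=\frac{2-T}T\,\delta.\]
The number $y_j$ decreases strictly during the first two phases and increases during the third. Its last value before $X$ is $(X-\lambda\mu)/(1-\lambda)$. This is less than $\delta$ if and only if $(1-T)^2<\lambda(1+T^2)$, which is true. All the required inequalities thus hold strictly, except that $Y=\delta$. Since $Y-\delta$ is a strictly decreasing function of $\delta$, it remains to increase $\delta$ slightly.
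\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
Since $\delta\le\frac12$, the hypothesis gives $\lambda<\frac19$ and $\delta>\lambda$. A candidate $\alpha$ can overtake $\alpha'$ in one step only if $u_\alpha>u_{\alpha'}$. In particular, once $a$ wins a poll she wins all later ones. Assume by contradiction that she never wins. Then $u_a\ge\delta$ at every step, so $y_a\ge\delta-o(1)$ as time goes to infinity.

\emph{The winners rotate.} Call \emph{reign} a maximal sequence of consecutive polls with the same winner $\omega$. During a reign, each change of runner-up increases $M(\rho,\omega)$, so there are at most two such changes. If a reign were infinite, $y$ would converge to a vector $u$ with $u_\rho\ge u_a>0>u_\omega$, which is absurd. The next winner $\alpha$ overtakes $\omega$, and also $\rho$ unless $\alpha=\rho$. Since $u_\omega=-u_\rho$, in both cases $M(\alpha,\omega)=u_\alpha>0$.

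The three candidates other than $a$ therefore form a majority cycle. We label them by $\mathbb Z/3\mathbb Z$ so that $\mu_j:=M(j+1,j)>0$, and their reigns follow each other in this cyclic order. A \emph{lap}, made of three consecutive reigns, contains at most $9$ steps at which the outcome changes.

\emph{The level of the front-runners.} Let $L=(y_\omega+y_\rho)/2$, so that $L\ge y_a$. Because $u_\omega+u_\rho=0$, we can write
\begin{equation}\label{e:level}
L'=(1-\lambda)L+J,\qquad0\le J\le\lambda/2,
\end{equation}
where $J=0$ if the outcome does not change.

\emph{Laps are long.} Set $\nu_\ell=\mu_{\ell+1}$ and
\[E=\sum_{\ell\ne\omega}\nu_\ell\,(L-y_\ell),\]
where $\ell$ ranges over $\mathbb Z/3\mathbb Z$. Let $j$ maximize $\nu_j$ and put $\nu_*=\nu_{j-1}+\nu_{j+1}$, the least possible value of $\sum_{\ell\ne\omega}\nu_\ell$. We have $\sum_{\ell\ne\omega}\nu_\ell u_\ell=\mu_{\omega-1}\mu_\omega-\mu_\omega\mu_{\omega-1}=0$, so
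\[\sum_{\ell\ne\omega}\nu_\ell\,(L'-y'_\ell)\ge(1-\lambda)E+\nu_*J.\]
The left-hand side is $E'$ if the winner does not change. If $\alpha$ replaces $\omega$, then $E'$ exceeds it by $\nu_\omega(L'-y'_\omega)+\nu_\alpha(y'_\alpha-L')\ge0$. Hence $E'-\nu_*L'\ge(1-\lambda)(E-\nu_*L)$ at every step, and $E-\nu_*L\ge-o(1)$. During the reigns of $j$ this reads
\[\nu_{j-1}\,y_{j-1}+\nu_{j+1}\,y_{j+1}\le o(1).\]
At the first poll of such a reign, $j-1$ has just lost the lead, so $y_{j-1}\ge\delta-\lambda-o(1)$. For late reigns this forces $y_{j+1}<0$. To win a poll, $j+1$ must reach $y_a$, and $\max(y_{j+1},0)$ increases by at most $\lambda/2$ per step. Late laps therefore last at least $(2\delta-o(1))/\lambda$ steps.

\emph{Conclusion.} Summing \eqref{e:level} shows that the average of $J$ over the first $n$ steps is at least $\lambda\delta-o(1)$. By the above it is at most $9\cdot\frac\lambda2\cdot\frac\lambda{2\delta}+o(1)$. Thus $\delta^2\le\frac94\lambda$, a contradiction.
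\end{proof}

\section{Conclusion}

We asked whether the bad cycles of the Leader Rule require most voters to move together, and we found that they do not. With two revision speeds, a single electorate can exclude the favorite of an absolute majority for all polling schedules at once. Four candidates and an arbitrarily small difference of speeds are enough if the majority is narrow, and with many candidates and suitable speeds it can be almost unanimous. These cycles withstand small polling errors and perturbations. With high probability, they also withstand asynchronous revisions in a large finite electorate for an exponentially long time.

With four candidates and a single speed, frequent polls do elect the Condorcet winner. In the worst case, this requires the fraction of voters who revise between polls to be at most of the order of the square of her margin.

Our examples concern particular electorates and the neighborhoods of particular initial states, and we do not know how common they are in random cultures. We also leave open the least number of candidates needed in Theorem \ref{t:large} for a given majority, and the exponent that should replace $\frac12$ in Theorem \ref{t:equal} when there are more than four candidates.

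\end{document}
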